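\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=3.5cm, bottom=3.5cm, left=3cm, right=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Step}[2]{\medskip\noindent{\bf \underline{Step #1}} #2\par\smallskip\noindent}

\numberwithin{equation}{section}
\newtheorem{rem}{Remark}[section]
\newtheorem{thm}[rem]{Theorem}
\newtheorem{lem}[rem]{Lemma}
\newtheorem{prop}[rem]{Proposition}
\newtheorem{assu}[rem]{Assumption}

\begin{document}

\title{Adam-like Algorithm Attains Global Minima with Temperature-Free Error Constants: Analysis Based on Perturbation of Gibbs Measures}
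\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Adam with smooth clipping and Gaussian noise on a non-convex regularized loss.
Let $n$, $\eta$ and $\beta$ be the sample size, learning rate and inverse temperature, and let $e^{-c_1\eta}$ and $e^{-c_2\eta}$ be the decay rates of the two moments.
Suzuki (2023) stated a long-run excess risk of order $C_\beta(\eta^{1/4}+n^{-1/2})+\beta^{-1}\log(\beta+1)$.
For a sufficiently smooth or subanalytic objective with non-degenerate global minimizers, we prove the bound $C(n^{-1}+\beta^{-1})$ whenever $c_1^{-2}+c_2+\eta$ is below a threshold.
Neither $C$ nor the threshold depends on $\beta$, and the coordinate-wise rule and the bias correction of Adam are allowed.
A threshold is necessary: for all $c_1,c_2$ we give a loss whose excess risk does not vanish as $\beta\to\infty$, so the earlier bound is not valid as stated.
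For subanalytic objectives this residual is $O(c_1^{-2}+c_2)$, which is sharp when $c_2\le c_1^{-2}$.
Under the original assumptions alone, we raise the orders $\eta^{1/4}$ and $n^{-1/2}$ to $\eta$ and $n^{-1}$.
\end{abstract}

\section{Introduction}

Gaussian noise turns gradient descent into a global optimization method.
The continuous limit of the Langevin algorithm
\[
x_{k+1}=x_k-\eta\nabla F(x_k)+\sqrt{2\eta/\beta}\,\epsilon_k
\]
has an invariant density proportional to $e^{-\beta F}$.
If $F$ is smooth and dissipative, its mean under this Gibbs measure exceeds $\min F$ by $O(\beta^{-1}\log(\beta+1))$ \cite{RRT}.
The remaining errors have been studied in many works; see \cite{RRT,Suzuki22,NRRV} for example.
In particular, \cite{Suzuki22} gives time-uniform discretization and generalization errors of orders $\eta^{1/2}$ and $n^{-1}$, with constants depending on $\beta$.

Much less is known for Adam \cite{KB}.
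Its non-convex theory mainly concerns the size of the gradient, as in \cite{ZLCLS}.
Ergodic averages of Langevin algorithms with an Adam-type drift are studied in \cite{KSL}, and invariant laws of a continuous-time model of Adam in \cite{Nystrom}.
The work closest to ours is that of Suzuki \cite{Suzuki}.
It adds a clipping term $-\nabla R$ and Gaussian noise to a version of Adam with decay rates $\beta_i=e^{-c_i\eta}$ and one adaptive learning rate for all coordinates.
For the regularized expected loss $F$, and omitting the dependence on the initial value and on the minimizer, Theorem 2.4 of \cite{Suzuki} states
\begin{align}\label{EQ_Previous}
E[F(x_k)]-\min F\le C_\beta\left(\eta^{1/4}+n^{-1/2}+e^{-c_\beta k\eta}\right)+C\,\frac{\log(\beta+1)}{\beta}.
\end{align}
Reaching the orders $\eta^{1/2}$ and $n^{-1}$, and treating the coordinate-wise rule, are left open there.

There are two further issues with (\ref{EQ_Previous}).
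First, $C_\beta$ contains the mixing time, which is in general exponential in $\beta$.
An error $\tau$ is therefore guaranteed only when $n$ and $\eta^{-1}$ are exponential in $\tau^{-1}$.
Second, the invariant measure of the algorithm is not a Gibbs measure.
At low temperature, such measures are governed by a quasi-potential \cite{FW}, whose minimizers can differ from those of $F$; see \cite{AIMM} for stochastic gradient descent.
We show that this happens here, so (\ref{EQ_Previous}) needs a correction.
To address either issue, one must compare a non-reversible invariant measure with a Gibbs measure without paying the mixing time.

This paper establishes such a comparison.
For sufficiently smooth or subanalytic $F$ with non-degenerate global minimizers, it yields
\begin{align}\label{EQ_Intro}
E[F(x_k)]-\min F\le C_\beta e^{-c_\beta k\eta}+C\left(\frac1n+\frac1\beta\right)
\qquad\text{if } c_1^{-2}+c_2+\eta\le\delta_0,
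\end{align}
where $C$ and $\delta_0$ do not depend on $\beta$.
Thus $O(\tau^{-1})$ samples and a learning rate independent of $\tau$ suffice for an error $\tau$.
The condition on $c_1,c_2$ corresponds to the regime $1-\beta_2\ll\eta\ll1-\beta_1$.
We also solve the open problem on the orders, with $\eta$ in place of the requested $\eta^{1/2}$, under no additional assumption on the loss.
Both results cover the coordinate-wise rule.

Section \ref{SEC_Main} contains the statements, and Section \ref{SEC_Strategy} describes the ingredients of the proofs.
Section \ref{SEC_Future} lists what remains open.
The proofs are in the appendices.

\section{Main Result}\label{SEC_Main}

Let $z_1,\dots,z_n$ be independent samples from a distribution $\mathcal D$ on $\mathcal Z$, and let $\ell:\R^d\times\mathcal Z\to\R$ be measurable.
Put $L_n=n^{-1}\sum_i\ell(\cdot;z_i)$ and $L=E_{z\sim\mathcal D}[\ell(\cdot;z)]$.
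We write $|\cdot|$ for the Euclidean norm and $B_\Gamma=\{|x|\le\Gamma\}$.
A function is $M$-smooth if its gradient is $M$-Lipschitz.
The next two assumptions are those of \cite{Suzuki} and are in force throughout.

\begin{assu}\label{A_Loss}
Every $\ell(\cdot;z)$ is $M$-smooth, $|\nabla\ell|\le A$, and $\sup_z|\ell(0;z)|<\infty$.
\end{assu}

\begin{assu}\label{A_Reg}
The function $R$ is $M$-smooth and $(m,b)$-dissipative, that is, $\langle\nabla R(x),x\rangle\ge m|x|^2-b$ with $m,b>0$.
If $\nabla R(x)\ne0$, then $\nabla\ell(x;z)=0$ for all $z$.
\end{assu}

Fix $\varepsilon,c_1,c_2>0$ and put $F=L+\varepsilon^{1/2}R$ and $\beta_i=e^{-c_i\eta}$.
Let $H(p,v)=-p/\sqrt{\varepsilon+v}$, computed in each coordinate.
Let $Q(g)=(g_1^2,\dots,g_d^2)$ (the \emph{coordinate-wise rule}) or $Q(g)=(|g|^2,\dots,|g|^2)$ (the \emph{scalar rule}).
With independent standard Gaussian vectors $\epsilon_k$, the algorithm is
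\begin{align}\label{EQ_Alg}
\begin{split}
p_{k+1}&=\beta_1p_k+(1-\beta_1)\nabla L_n(x_k),\qquad
v_{k+1}=\beta_2v_k+(1-\beta_2)Q(\nabla L_n(x_k)),\\
x_{k+1}&=x_k+\eta H(p_{k+1},v_{k+1})-\eta\nabla R(x_k)+\sqrt{2\eta/\beta}\,\epsilon_k .
\end{split}
\end{align}
The point $x_0$ is fixed, while $p_0\in B_A$ and $v_0\in[0,A^2]^d$ may depend on the data.
The algorithm of \cite{Suzuki} is the scalar rule, with $p_0,v_0$ the exponential averages over the initial trajectory.
When $p_0=v_0=0$, we also allow the \emph{bias correction}, which replaces the arguments of $H$ by $p_{k+1}/(1-\beta_1^{k+1})$ and $v_{k+1}/(1-\beta_2^{k+1})$.
Unless stated otherwise, our results hold for all these variants.

Let $\underline t=\lfloor t/\eta\rfloor\eta$ if $\eta>0$, let $\underline t=t$ if $\eta=0$, and put $\sigma=\sqrt{2/\beta}$.
For a bounded Lipschitz vector field $G$, consider $Z=(X,p,v)$ solving
\begin{align}\label{EQ_SDE}
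\begin{split}
dX(t)&=\{H(p(\underline t+\eta),v(\underline t+\eta))-\nabla R(X(\underline t))\}dt+\sigma dW(t),\\
dp(t)&=c_1\{G(X(\underline t))-p(t)\}dt,\qquad dv(t)=c_2\{Q(G(X(\underline t)))-v(t)\}dt .
\end{split}
\end{align}
For $\eta>0$ and $G=\nabla L_n$, the chain $Z(k\eta)$ is (\ref{EQ_Alg}).
We denote by $\mu^{\eta,G}$ the invariant measure of $Z(k\eta)$, or of $Z(t)$ if $\eta=0$ (see Proposition \ref{Prop_Rates}), and define
\[
\cE_k=E[F(x_k)]-\min F,\qquad \cB_\beta=\mu^{0,\nabla L}(F)-\min F .
\]

The main theorem uses the following conditions.
They concern only $F$, and not the empirical loss.
Put $\cN_s=\{|\nabla F|\le s\}$.

\begin{assu}\label{A_Tame}
There are $N\ge1$, $a\in[0,1/2)$ and $\gamma\in(0,1]$ such that, for every $s\in(0,1]$, the set $\cN_s$ is a union of at most $Ns^{-a}$ pieces with the following property.
Any two points $x,x'$ of one piece are joined by a curve in $\cN_{Ns}$ of length at most $N$, and satisfy $|F(x)-F(x')|\le Ns^{1+\gamma}$.
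\end{assu}

\begin{assu}\label{A_Loj}
There are $N'\ge1$ and $\theta\in(0,1]$ such that $F-\min F\le N'|\nabla F|^{2\theta}$ on $\{F\le\min F+1/N'\}$.
\end{assu}

\begin{rem}\label{Rem_Examples}
If $F$ is subanalytic, for instance piecewise polynomial on finitely many semialgebraic pieces, both assumptions hold, with $a=0$ and some $\theta>1/2$.
If $F$ is $C^q$ with $q\ge2d+2$, Assumption \ref{A_Tame} holds with $a=d/(q-1)$.
See Appendix \ref{SEC_Examples}.
Assumption \ref{A_Loj} holds with $\theta=1$ if $F$ is $C^2$ with positive definite Hessian near its global minimizers.
Non-global local minima and degenerate critical sets are allowed.
\end{rem}

As in \cite{Suzuki}, subscripts of $O$ and $\Omega$ list the parameters on which the implied constants depend.
We put
\[
\alpha=(\varepsilon,|\nabla R(0)|,A,m,b,M,d),\qquad \alpha'=(\alpha,c_1,c_2,\beta),\qquad\eta_0=\min\{1,m/(2M^2)\}.
\]
Note that $\alpha$ contains none of $c_1,c_2,\beta$.
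All statements are for $\beta\ge2/m$, $0<\eta\le\eta_0$, $n\ge1$ and $k\ge0$, and $c=\Omega_{\alpha'}(1)$ is a positive rate.

\begin{thm}\label{Thm_Main}
Let Assumption \ref{A_Tame} hold.
\begin{enumerate}
\item[(i)] For all $c_1,c_2>0$,
\[
\cE_k\le O_{\alpha'}\big((1+|x_0|^2)e^{-ck\eta}\big)
+O_{\alpha,N,a,\gamma}\Big(\big(c_1^{-2}+c_2+\eta+n^{-1/2}+\beta^{-1/2}\big)^{1-2a}\Big).
\]
\item[(ii)] Let Assumption \ref{A_Loj} also hold, and put $\bar\alpha=(\alpha,N,a,\gamma,N',\theta)$.
There is $\delta_0=\Omega_{\bar\alpha}(1)$ such that $c_1^{-2}+c_2+\eta\le\delta_0$ implies
\[
\cE_k\le O_{\alpha'}\big((1+|x_0|^2)e^{-ck\eta}\big)+O_{\bar\alpha}\big((n^{-1}+\beta^{-1})^{\theta}\big).
\]
\end{enumerate}
\end{thm}

Part (ii) with $\theta=1$ is (\ref{EQ_Intro}).
The next theorem uses Assumptions \ref{A_Loss} and \ref{A_Reg} only.

\begin{thm}\label{Thm_General}
For all $c_1,c_2>0$,
\begin{align}\label{EQ_General1}
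|\cE_k-\cB_\beta|\le O_{\alpha'}\big(\eta+n^{-1}+(1+|x_0|^2)e^{-ck\eta}\big).
\end{align}
For the scalar rule and $c_2\le1$, we also have
\begin{align}\label{EQ_General2}
\cB_\beta\le O_\alpha\big(\beta^{-1}\log(\beta+1)\big)+O_{\alpha,\beta}\big(c_1^{-1}+c_2\log(2/c_2)\big).
\end{align}
\end{thm}

Finally, a term depending on the decay rates cannot be avoided.

\begin{thm}\label{Thm_Lower}
Let $d=1$, so that the two rules coincide.
For all $\varepsilon,c_1,c_2>0$ there are a loss $\ell$ independent of $z$ and a convex $R$ which satisfy all four assumptions, with $a=0$ and $\theta=1$, and for which
\[
\liminf_{\beta\to\infty}\cB_\beta>0 .
\]
Moreover, there is an absolute constant $c_0$ with the following property.
If $c_1\ge c_0$ and $c_2\le c_1^{-2}$, one can choose the example so that $\alpha,N,\gamma$ depend only on $\varepsilon$ and $\liminf_{\beta\to\infty}\cB_\beta\ge\Omega_\varepsilon(c_1^{-2})$.
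\end{thm}

By (\ref{EQ_General1}), the term $c_1^{-2}$ in Theorem \ref{Thm_Main} (i) is therefore optimal for $a=0$, and the threshold in (ii) cannot be removed.

\begin{rem}
Letting $k\to\infty$, $\eta\to0$ and $n\to\infty$ in (\ref{EQ_Previous}) would give $\cB_\beta\le C\beta^{-1}\log(\beta+1)$, contrary to Theorem \ref{Thm_Lower}.
The gap is in Appendix D.4 of \cite{Suzuki}, where the mean square difference between the Adam drift and a Langevin drift is bounded by $O(e^{-ct})$.
Ergodicity makes this quantity converge, but its limit need not be zero.
Theorem \ref{Thm_General} is a corrected form of (\ref{EQ_Previous}) with higher orders.
We use no result of \cite{Suzuki} in our proofs.
\end{rem}

\begin{rem}
For $\varepsilon=1$, $\ell=0$ and $R=M|x|^2/2$, we have $\cE_k\to d/(\beta(2-M\eta))$ if $\eta<2/M$, and $\cE_k\to\infty$ otherwise.
Hence the order $\eta$ in (\ref{EQ_General1}) and the order $\beta^{-1}$ in (\ref{EQ_Intro}) are exact, and some restriction such as $\eta\le\eta_0$ is necessary.
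\end{rem}

\section{Proof Strategy of Theorem \ref{Thm_Main}}\label{SEC_Strategy}

Dividing $\ell,p,v$ by $\varepsilon^{1/2},\varepsilon^{1/2},\varepsilon$ leaves $x_k$ unchanged and divides $F$ by $\varepsilon^{1/2}$.
Thus we assume $\varepsilon=1$ from now on and put $F_n=L_n+R$.
Keeping the value of $\eta_0$, we enlarge $M$ so that $M\ge1$ and $F,F_n$ are $M$-smooth.

The first step reduces the problem to invariant measures.
It also proves (\ref{EQ_General1}).

\begin{prop}\label{Prop_Rates}
For $G\in\{\nabla L,\nabla L_n\}$ and $0\le\eta\le\eta_0$, the measure $\mu^{\eta,G}$ exists, is unique, and satisfies $\mu^{\eta,G}(|x|^4)\le O_\alpha(1)$.
Moreover,
\begin{align}
\big|E[F(x_k)]-E[\mu^{\eta,\nabla L_n}(F)]\big|&\le O_{\alpha'}\big((1+|x_0|^2)e^{-ck\eta}\big),\label{EQ_Mix}\\
\big|E[\mu^{\eta,\nabla L_n}(F)]-\mu^{0,\nabla L}(F)\big|&\le O_{\alpha'}(\eta+n^{-1}).\label{EQ_Rates}
\end{align}
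\end{prop}

The constant in (\ref{EQ_Rates}) contains the mixing time, so Theorem \ref{Thm_Main} requires another tool.
Consider a probability measure $\rho$ on $\R^d$ with finite second moment, a potential $U$ and a Borel vector field $r$ such that
\begin{align}\label{EQ_FP}
\int\big(\beta^{-1}\Delta\psi+\langle r-\nabla U,\nabla\psi\rangle\big)d\rho=0\quad(\psi\in C_c^\infty),\qquad |r(y)|\le K(1+|y|).
\end{align}
We identify $\rho$ with its positive continuous density (Lemma \ref{Lem_Elliptic}).
If $r=0$, then $U+\beta^{-1}\log\rho$ is constant.
Our key result is that this is stable uniformly in $\beta$.

\begin{thm}\label{Thm_Gibbs}
Let $U$ be $M$-smooth and $(m,b)$-dissipative, let it satisfy Assumption \ref{A_Tame} in place of $F$, and let (\ref{EQ_FP}) hold.
For every $\Gamma_0>0$ there are $\Gamma,\beta_0,C$, depending only on $(\Gamma_0,K,m,b,M,d,N,a,\gamma)$, with the following property.
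If $\beta\ge\beta_0$, $\delta\ge\beta^{-1/2}$ and
\begin{align}\label{EQ_Small}
\Leb\{y\in B_\Gamma:|r(y)|>\delta\}\le e^{-2\sqrt\beta},
\end{align}
then the oscillation of $\phi=U+\beta^{-1}\log\rho$ on $B_{\Gamma_0}$ is at most $C\delta^{1-2a}$.
\end{thm}

To apply it, fix the data and let $(x_k,p_k,v_k)_{k\in\mathbb Z}$ be the stationary version of (\ref{EQ_Alg}), with $\sqrt\eta\,\epsilon_k=W((k+1)\eta)-W(k\eta)$.
We remove the momentum by a change of variables familiar from the heavy-ball method \cite{GFJ}.
Put
\[
h=\frac{\eta\beta_1}{1-\beta_1}\le\frac1{c_1},\quad y_k=x_k-hp_k,\quad w_k=H(p_{k+1},v_{k+1})+p_{k+1},\quad \fb_k=-\nabla F_n(x_k)+w_k .
\]
Since $h(p_{k+1}-p_k)=\eta(\nabla L_n(x_k)-p_{k+1})$, we have $y_{k+1}=y_k+\eta\fb_k+\sigma\sqrt\eta\,\epsilon_k$.
Interpolate by $Y(k\eta)=y_k$ and $dY=\fb_kdt+\sigma dW$ on $[k\eta,(k+1)\eta]$.
The appropriate potential for $Y$ is
\[
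U_n(y)=\max_x\Big\{L_n(x)-\frac{|x-y|^2}{2h}\Big\}+R(y).
\]
It has the same critical values as $F_n$ and absorbs the effect of the momentum to first order in $h$.
Let $S$ be uniform on $[0,\eta)$ and independent of everything else.
In the spirit of the Markovian projection \cite{Gyongy}, define
\begin{align}\label{EQ_Projection}
\rho=\text{law of }Y(S),\qquad \xi=\fb_0+\nabla U_n(Y(S)),\qquad r(y)=E[\xi\mid Y(S)=y].
\end{align}

\begin{prop}\label{Prop_Drift}
There are $h_0=\Omega_\alpha(1)$ and $K=O_\alpha(1)$ such that, for $c_1^{-1}+\eta<h_0$ and $\beta\ge1$, the triple $(\rho,U_n,r)$ satisfies (\ref{EQ_FP}).
For every $\Gamma$ there are $C,\beta_0=O_{\alpha,\Gamma}(1)$ such that (\ref{EQ_Small}) holds for $\beta\ge\beta_0$ with $\delta=C(c_1^{-2}+c_2+\eta+\beta^{-1/2})$.
\end{prop}

Replacing $L_n$ by $L$ is a further perturbation of the drift, of size $n^{-1/2}$.
Theorem \ref{Thm_Gibbs} then confines $\rho$ to a sublevel set of $F$, which gives part (i) of Theorem \ref{Thm_Main}.
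Below the threshold, Assumption \ref{A_Loj} applies on this set, and the estimate $E|\nabla F_n(x_k)|^2=O(\beta^{-1})$ gives part (ii).

\section{Future Works}\label{SEC_Future}

Our bounds remove the temperature from the requirements on $n$ and $\eta$, but not from the running time, since the rate $c$ may be exponentially small in $\beta$.
We have not tracked the dependence on $d$, and, like \cite{Suzuki}, we use full gradients of $L_n$.

Three questions on Theorem \ref{Thm_Main} remain.
We do not know whether the order $c_2$ in part (i) is sharp.
We do not know whether $\beta^{-1/2}$ in part (i) can be lowered to $\beta^{-1}\log(\beta+1)$ when the minimizers are degenerate.
Finally, we do not know whether Assumption \ref{A_Tame} can be dropped.
Without it, our only bound on $\cB_\beta$ is (\ref{EQ_General2}), which is restricted to the scalar rule and has a constant depending on $\beta$.

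\appendix

\section{Results on Ergodicity and Approximation}\label{SEC_Erg}

In Appendices \ref{SEC_Erg} and \ref{SEC_Aux} we allow $Q$ to be multiplied by a number $\nu\in(0,1]$.
No constant depends on $\nu$, and $\nu<1$ is used only in Appendix \ref{SEC_Lower}.

Here $0\le\eta\le\eta_0$, and $G$ is any $3M$-Lipschitz field with $|G|\le3A$.
The state space is $\R^d\times B_{3A}\times[0,9A^2]^d$, with points $\zeta=(x,p,v)$.
Let $P_t=P_t^{\eta,G}$ be the semigroup of (\ref{EQ_SDE}), where $t\in\eta\N$ if $\eta>0$.
Put $V(\zeta)=1+|x|^2$, $c_*=\min\{c_1,c_2\}$ and
\[
[f]=\sup_{0<|\zeta-\zeta'|\le1}\frac{|f(\zeta)-f(\zeta')|}{V(\zeta)|\zeta-\zeta'|}.
\]
Constants $C,c>0$ depend only on $\alpha$ in Lemma \ref{Lem_Moment}, and only on $\alpha'$ in the rest of this section.

\subsection{Moments and contraction}

\begin{lem}\label{Lem_Moment}
We have $E|X(t)|^4\le e^{-ct}|X(0)|^4+C$.
If $\eta>0$, $\beta\ge1$ and $X(0)=0$, then $E\exp(m\beta|X(t)|^2/16)\le e^{C\beta}$.
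\end{lem}

\begin{proof}
Since $\eta\le\eta_0$, we have $|x-\eta\nabla R(x)|^2\le(1-m\eta)|x|^2+C\eta$ and $m\eta\le1/2$.
As $|H|\le3A$, the conditional mean $u$ of the next position $x'$ satisfies $|u|^2\le(1-m\eta/2)|x|^2+C\eta$.
The first claim follows from $E|x'|^4\le|u|^4+C\eta(1+|u|^2)$, or from It\^o's formula if $\eta=0$.
For $\lambda=m/16$,
\[
Ee^{\lambda\beta|x'|^2}=(1-4\lambda\eta)^{-d/2}e^{\lambda\beta|u|^2/(1-4\lambda\eta)}\le e^{C\beta\eta}\big(e^{\lambda\beta|x|^2}\big)^{1-m\eta/4}.
\]
Jensen's inequality and induction give the second claim.
\end{proof}

The next proof combines an asymptotic coupling, as in \cite{HMS}, with the weighted seminorm of \cite{HM}.

\begin{lem}\label{Lem_Contraction}
There is a unique invariant measure $\mu$.
If $|f|\le V$ and $[f]\le1$, then $|P_tf-\mu(f)|\le Ce^{-ct}V$ and $[P_tf]\le Ce^{-ct}$.
\end{lem}

\begin{proof}
Let $Z$ start from $\zeta$.
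Given $\zeta'$, put $X'(t)=X(t)+(1-t)_+(x'-x)$, and let $(p',v')$ solve the last two equations of (\ref{EQ_SDE}) along $X'$, with $Z'(0)=\zeta'$.
Then $X'(t)=X(t)$ for $t\ge1$, and $|Z(t)-Z'(t)|\le Ce^{-c_*t}|\zeta-\zeta'|$.
Moreover, $Z'$ solves (\ref{EQ_SDE}) with $dW$ replaced by $dW+\Theta dt$, where $\Theta$ is adapted and $|\Theta(t)|\le Ce^{-c_*t}|\zeta-\zeta'|$.
By Girsanov's theorem there is $D_t>0$ with
\[
P_tf(\zeta')=E[D_tf(Z'(t))],\qquad ED_t=1,\qquad ED_t^2\le e^{C|\zeta-\zeta'|^2}.
\]

By Lemma \ref{Lem_Moment}, there are $K_0,t_1\ge1$ with $P_tV\le V/2+K_0$ for $t\ge t_1$.
Write $\Sigma=V(\zeta)+V(\zeta')$.
The Cauchy--Schwarz inequality gives $1\le E[D_t\wedge1]\,E[D_t(D_t\vee1)]$.
Hence $E[D_t\wedge1]\ge q$ whenever $\Sigma\le8K_0$, for a constant $q\in(0,1]$ independent of $t$.
Put $\iota=q/(2K_0)$ and
\[
\|f\|=\sup_{\zeta,\zeta'}\frac{|f(\zeta)-f(\zeta')|}{2+\iota\Sigma}.
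\]
After adding a constant to $f$, we may assume $|f|\le\|f\|(1+\iota V)$ \cite[Lemma 2.1]{HM}.

Let $t\ge t_1$.
If $\Sigma\ge8K_0$, then $|P_tf(\zeta)-P_tf(\zeta')|\le\|f\|(2+3\iota\Sigma/4)$.
Otherwise, we write $P_tf(\zeta)-P_tf(\zeta')$ as
\[
E[(D_t\wedge1)(f(Z(t))-f(Z'(t)))]+E[(1-D_t)_+f(Z(t))]-E[(D_t-1)_+f(Z'(t))].
\]
Its modulus is at most $Ce^{-c_*t}[f]+\|f\|(2-q+\iota\Sigma/2)$.
Thus, for a constant $\vartheta<1$,
\[
\|P_tf\|\le\vartheta\|f\|+Ce^{-c_*t}[f].
\]
For $|\zeta-\zeta'|\le1$ we have $E|D_t-1|^2\le C|\zeta-\zeta'|^2$.
The Cauchy--Schwarz inequality and Lemma \ref{Lem_Moment} then give
\[
[P_tf]\le C\|f\|+Ce^{-c_*t}[f].
\]
Choose $\iota'>0$ with $\vartheta+C\iota'<1$, and then $T$ large.
Then $P_T$ strictly contracts $\|f\|+\iota'[f]$.
For $t\le T$, $P_t$ is bounded in this seminorm, because two solutions with the same noise stay within $C|\zeta-\zeta'|$ of each other.
Hence $\|P_tf\|+[P_tf]\le Ce^{-ct}$.
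An invariant measure with finite fourth moment exists by the Krylov--Bogoliubov argument, and the remaining claims follow.
\end{proof}

\subsection{Discretization error}

We reduce the error of the scheme to a quadrature error, as is done in \cite{DGL} for irregular drifts.
The latter is bounded by forward and backward It\^o integrals, a device from \cite{FPS}.

\begin{lem}\label{Lem_Quad}
Let $X$ solve (\ref{EQ_SDE}) with step size $0$ and $X(0)=x$.
There is a constant $T_0\in(0,1]$ such that, for every $1$-Lipschitz $g:\R^d\to\R$, $\eta>0$ and $t\in\eta\N\cap[0,T_0]$,
\[
I=\int_0^t\{g(X(s))-g(X(\lfloor s/\eta\rfloor\eta))\}ds\quad\text{satisfies}\quad\|I\|_{L^2}\le C\eta(1+|x|).
\]
\end{lem}

\begin{proof}
By mollification we may assume that $g$ is smooth.
Let $\bar x'=-\nabla R(\bar x)$ with $\bar x(0)=x$, so that $|\bar x'|\le C(1+|x|)$ on $[0,1]$.
The drift of $X-\bar x$ is an adapted functional of its path, bounded by $C(1+|X-\bar x|)$.
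The variable $\sup_{[0,1]}|W|^2$ has a finite exponential moment.
Hence, for small $T_0$, Girsanov's theorem shows that the law of $X$ on $[0,T_0]$ has a density with respect to that of $\bar x+\sigma W$, with $L^2$ norm at most $C$.
It is therefore enough to bound $\|I\|_{L^4}$ for $X=\bar x+\sigma W$.

Put $\omega(s)=\lfloor s/\eta\rfloor\eta+\eta-s\in[0,\eta]$.
Integration by parts on each step gives
\[
I=\int_0^t\omega\,\langle\nabla g(X),\bar x'\rangle ds+\sigma\int_0^t\omega\,\nabla g(X)\circ dW .
\]
The first term is at most $C\eta(1+|x|)$ in modulus.
The Stratonovich integral is the mean of the forward and backward It\^o integrals.
The reversed process $\hat W(u)=W(t-u)$ satisfies $d\hat W=-\hat W(t-u)^{-1}du+d\hat B$, where $\hat B$ is a Brownian motion in the filtration of $\hat W$.
By the Burkholder--Davis--Gundy inequality, both integrals have $L^4$ norm at most $C\eta(1+\int_0^ts^{-1/2}ds)$.
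\end{proof}

\begin{lem}\label{Lem_Disc}
If $|f|\le V$ and $[f]\le1$, then $|\mu^{\eta,G}(f)-\mu^{0,G}(f)|\le C\eta$.
\end{lem}

\begin{proof}
By Lemma \ref{Lem_Moment} we may assume $\eta\le T_0$.
Put $T=\eta\lfloor T_0/\eta\rfloor\ge T_0/2$.
The drift of the continuous system is the sum of a Lipschitz function of $x$ and a Lipschitz function of $(p,v)$, and $(p,v)$ is Lipschitz in time.
One step of the discrete system is an Euler step up to an error bounded by $C\eta^2$.
Run both systems from $\zeta$ with the same noise.
By Lemma \ref{Lem_Quad} and the discrete Gronwall inequality, their $L^2$ distance at time $T$ is at most $C\eta(1+|x|)$.
Hence $|(P_T^\eta-P_T^0)g|\le C\eta[g](1+|x|^3)$, where we omit $G$ from the notation.
In
\[
P^\eta_{JT}f(0)-P^0_{JT}f(0)=\sum_{j=0}^{J-1}P^\eta_{(J-1-j)T}(P^\eta_T-P^0_T)P^0_{jT}f(0),
\]
the $j$-th term is thus bounded by $C\eta e^{-cjT}$, by Lemmas \ref{Lem_Moment} and \ref{Lem_Contraction}.
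Let $J\to\infty$.
\end{proof}

\subsection{Error due to the finite sample}

\begin{lem}\label{Lem_Sample}
We have $|E[\mu^{0,\nabla L_n}(F)]-\mu^{0,\nabla L}(F)|\le C/n$.
\end{lem}

\begin{proof}
We use Lindeberg's replacement method, and assume $F(0)=0$.
Put $g_i=\nabla\ell(\cdot;z_i)-\nabla L$ and $G_i=\nabla L+n^{-1}\sum_{j\le i}g_j$.
Each $G_i$ is a convex combination of $\nabla L$ and the $\nabla\ell(\cdot;z_j)$, so $G_{i-1}+\lambda g_i$ is an admissible field for $|\lambda|\le1$.
Fix $i$ and put $\Phi_j(\lambda)=P_j^{0,G_{i-1}+\lambda g_i}F(0)$ for $j\in\N$.

Let $dX=-\nabla R(X)dt+\sigma dW$ with $X(0)=0$.
Let $(p_\lambda,v_\lambda)$ be computed along $X$ from the field $G_{i-1}+\lambda g_i$, and put $\Theta_\lambda=\sigma^{-1}H(p_\lambda,v_\lambda)$.
By Girsanov's theorem,
\[
\Phi_j(\lambda)=E_W[F(X(j))e^{l_\lambda}],\qquad l_\lambda=\int_0^j\langle\Theta_\lambda,dW\rangle-\frac12\int_0^j|\Theta_\lambda|^2dt .
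\]
Since $p_\lambda$ is affine and $v_\lambda\ge0$ is quadratic in $\lambda$, each $\lambda$-derivative of $\Theta_\lambda$ is bounded.
Under the measure $e^{l_\lambda}d\PP$, each $\lambda$-derivative of $l_\lambda$ is the sum of a Brownian integral with bounded integrand and a term bounded by $Cj$.
Differentiating under the expectation and using Lemma \ref{Lem_Moment}, we obtain $|\Phi_j'''|\le C(1+j)^3$.
Also, $\partial_\lambda\Theta_\lambda|_{\lambda=0}$ is linear in $g_i$, which is centered and independent of $G_{i-1}$.
Hence $E[\Phi_j'(0)]=0$ by Fubini's theorem.

By Lemma \ref{Lem_Contraction}, $\Psi_j=\Phi_{j+1}-\Phi_j$ satisfies $|\Psi_j|\le Ce^{-cj}$.
The interpolation inequality $\|\Psi''\|_\infty\le C(\|\Psi\|_\infty+\|\Psi\|_\infty^{1/3}\|\Psi'''\|_\infty^{2/3})$ on $[-1,1]$ shows that $\sum_j\|\Psi_j''\|_\infty\le C$.
Since $\Phi_0=0$, we get $|\Phi_j''|\le C$ uniformly in $j$, and so $|E[\Phi_j(1/n)-\Phi_j(0)]|\le Cn^{-2}$.
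Let $j\to\infty$ and sum over $i$.
\end{proof}

\section{Results on Perturbation of Gibbs Measures}\label{SEC_Gibbs}

We use standard facts on stationary Fokker--Planck equations; see \cite[Sections 1.6, 1.7 and 3.1]{BKRS} and \cite{Trudinger}.
Part (b) is Harnack's inequality after rescaling.

\begin{lem}\label{Lem_Elliptic}
Let $U$ be $M$-smooth and let (\ref{EQ_FP}) hold.
\begin{enumerate}
\item[(a)] The measure $\rho$ has a positive continuous density in $W^{1,2}_{\rm loc}$, and $\int|\nabla\rho|^2/\rho<\infty$.
\item[(b)] Suppose that the average of $|l\beta(r-\nabla U)|^{d+2}$ over a ball of radius $2l$ is at most $D$.
Then the oscillation of $\log\rho$ on the concentric ball of radius $l$ is $O_{d,D}(1)$.
\end{enumerate}
\end{lem}

Take $l=1/\beta$ with $\beta\ge1$, and chain balls along a segment.
For every $\Gamma$ we obtain a constant $C$, depending on $\Gamma,K,M,|\nabla U(0)|,d$ but not on $\beta$, such that
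\begin{align}\label{EQ_Harnack}
\rho(y')\le Ce^{C\beta|y-y'|}\rho(y),\qquad \rho(y)\le C\beta^d\qquad(y,y'\in B_\Gamma).
\end{align}

\begin{proof}[Proof of Theorem \ref{Thm_Gibbs}]
The proof combines an Agmon-type estimate with an iteration over level sets in the style of De Giorgi.
Constants depend only on the parameters in the statement, and $\beta_0$ is enlarged finitely many times.

Assume $\min U=0$.
Put $\pi(dy)=e^{-\beta U}dy$, $\omega=\beta^{-1/2}$, $\cN_s=\{|\nabla U|\le s\}$ and $u_*=1+\max_{B_{\Gamma_0}}U$.
By dissipativity, $U$ grows quadratically.
Hence, for all real $u$,
\begin{align}\label{EQ_Tail}
\pi(\R^d)\le C,\qquad\int_{\{U>u\}}(1+|y|)^2d\pi\le Ce^{-(\beta-1)u}.
\end{align}
Choose $\Gamma$ so that $B_\Gamma$ contains $\{U\le u_*+1\}$ and the $2$-neighborhood of $\cN_N$.
Multiplying $\delta$ by a constant, we may assume $\delta^2\ge4Md/\beta$.
We may also assume $\delta\le1$, since otherwise (\ref{EQ_Harnack}) gives the claim.

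\Step{1}{Two integral inequalities.}
By (\ref{EQ_FP}), the field $\rho(\nabla\phi-r)$ is weakly divergence free.
By Lemma \ref{Lem_Elliptic} (a), $\nabla\phi$ and $r$ belong to $L^2(\rho)$.
For a bounded interval $J$, test this field against $g(\phi)$, where $g(t)=\int_{-\infty}^te^{-\beta s}\one_J(s)ds$.
A cutoff at infinity can be removed, because $g$ is bounded and the field is integrable.
Since $\rho e^{-\beta\phi}=e^{-\beta U}$, we obtain $\int_{\{\phi\in J\}}\langle\nabla\phi-r,\nabla\phi\rangle d\pi=0$.
Therefore
\begin{align}\label{EQ_Level}
\int_{\{\phi\in J\}}|\nabla\phi|^2d\pi\le\int_{\{\phi\in J\}}|r|^2d\pi .
\end{align}

Next, let $\psi\in W^{1,2}(\pi)$ be bounded.
Integration by parts gives
\begin{align*}
\beta\int\psi^2|\nabla U|^2d\pi&=\int\big(2\psi\langle\nabla\psi,\nabla U\rangle+\psi^2\Delta U\big)d\pi\\
&\le\int\Big(\frac\beta2\psi^2|\nabla U|^2+\frac2\beta|\nabla\psi|^2+Md\,\psi^2\Big)d\pi .
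\end{align*}
Outside $\cN_\delta$ we have $Md\le\beta|\nabla U|^2/4$.
Hence
\begin{align}\label{EQ_Hardy}
\int\psi^2|\nabla U|^2d\pi\le\frac8{\beta^2}\int|\nabla\psi|^2d\pi\qquad\text{if }\psi=0\text{ on }\cN_\delta .
\end{align}

\Step{2}{The set $\phi(\cN_\delta)$ is covered by at most $N\delta^{-a}$ intervals of length $C\delta$.}
Put $l=1/(\beta\delta)\in[1/\beta,\delta]$.
On a ball of radius $2l$ centered in $\cN_{N\delta}$ we have $|\nabla U|\le C\delta$.
By (\ref{EQ_Small}), the average of $|r|^{d+2}$ over this ball is at most $\delta^{d+2}+C\beta^de^{-2\sqrt\beta}\le C\delta^{d+2}$.
So Lemma \ref{Lem_Elliptic} (b) applies with $D\le C$.
A curve of length at most $N$ in $\cN_{N\delta}$ is covered by a chain of $C\beta\delta$ such balls of radius $l$.
Thus $\beta^{-1}\log\rho$ varies by at most $C\delta$ along the curve, and so does $U$.
The claim follows from Assumption \ref{A_Tame}.

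\Step{3}{An iteration away from $\phi(\cN_\delta)$.}
Let $t_0\in\phi(B_{\Gamma_0})$, and let $D$ be its distance from $\phi(\cN_\delta)$.
Put
\begin{gather*}
J(\tau)=[t_0-\tau,t_0+\tau],\qquad u(\tau)=-\beta^{-1}\log\pi(\phi\in J(\tau)),\\
\chi(u)=\delta\vee\big(1\wedge\inf\{|\nabla U(y)|:|U(y)-u|\le\omega\}\big).
\end{gather*}
The function $u(\tau)$ is non-increasing, and $u(\tau)\ge-1$ by (\ref{EQ_Tail}).
By (\ref{EQ_Harnack}), $\phi$ and $U$ vary by at most $C_1/\beta$ on balls of radius $1/\beta$ centered in $B_\Gamma$, for some constant $C_1$.
Since $\beta^{-1}\log\beta=o(\omega)$, it follows that
\begin{align}\label{EQ_Ball}
y\in B_\Gamma,\ \phi(y)\in J(\tau)\quad\Longrightarrow\quad u(\tau+C_1/\beta)\le U(y)+\omega/2 .
\end{align}
In particular, $u(\tau_0)\le u_*$ for $\tau_0=C_1/\beta$.

Given $\tau_i$, put $u_i=u(\tau_i)$ and $\lambda_i=10\delta/(\beta\chi(u_i))\le10/\beta$.
We stop if $\tau_i+10/\beta\ge D$.
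Otherwise we distinguish two cases.

\emph{Case I: some $y$ with $\phi(y)\in J(\tau_i+\lambda_i)$ has $U(y)<u_i-\omega$.}
Such a $y$ lies in $B_\Gamma$.
Set $\tau_{i+1}=\tau_i+(10+C_1)/\beta$.
Then $u_{i+1}\le u_i-\omega/2$ by (\ref{EQ_Ball}).

\emph{Case II: there is no such $y$.}
Set $\tau_{i+1}=\tau_i+\lambda_i$.
Let $\psi=g(\phi)$, where $g$ equals $1$ on $J(\tau_i)$, vanishes outside $J(\tau_{i+1})$, and is linear in between.
Then $\psi=0$ on $\cN_\delta$.
By (\ref{EQ_Tail}), $\pi(U>u_i+\omega)\le Ce^{-\sqrt\beta}e^{-\beta u_i}\le e^{-\beta u_i}/2$.
So at least half of the $\pi$-mass of $\{\phi\in J(\tau_i)\}$ lies in $\{|U-u_i|\le\omega\}\setminus\cN_\delta$, and
\[
\int\psi^2|\nabla U|^2d\pi\ge\frac12\chi(u_i)^2e^{-\beta u_i}.
\]
On the other hand, split the right side of (\ref{EQ_Level}) into the set $\{|r|\le\delta\}$, the set in (\ref{EQ_Small}), and the complement of $B_\Gamma$.
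Using $U\ge u_i-\omega$ on $\{\phi\in J(\tau_{i+1})\}$, we get
\[
\lambda_i^2\int|\nabla\psi|^2d\pi\le\delta^2e^{-\beta u_{i+1}}+Ce^{-2\sqrt\beta}e^{-\beta(u_i-\omega)}+Ce^{-\beta(u_*+1)}\le2\delta^2e^{-\beta u_{i+1}}.
\]
Now (\ref{EQ_Hardy}) gives $e^{\beta(u_i-u_{i+1})}\ge100/32>e$.
Hence $u_{i+1}\le u_i-1/\beta$.

\Step{4}{Conclusion.}
The numbers $u_i\in[-1,u_*]$ decrease by at least $1/\beta$ at each step, so the iteration stops.
Case I occurs at most $C/\omega$ times, and increases $\tau$ by at most $C/(\beta\omega)\le C\delta$ in total.
The steps of Case II with $\chi(u_i)=1$ number at most $C\beta$, and also contribute at most $C\delta$.

Suppose that $s/2\le\chi(u_i)<s$ for some $s=2^{-j}\in(\delta,1]$.
Then $u_i$ is within $\omega$ of $U(\cN_s)$.
By Assumption \ref{A_Tame}, there are at most $C\beta s^{-a}(s^{1+\gamma}+\omega)$ such indices, and each has $\lambda_i\le20\delta/(\beta s)$.
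Since $\omega\le\delta$, these steps contribute at most
\[
C\delta^{1-a}\sum_{s=2^{-j}\in(\delta,1]}(s^\gamma+\omega/s)\le C\delta^{1-a}.
\]
Hence $D\le C\delta^{1-a}$.
By Step 2, the interval $\phi(B_{\Gamma_0})$ is covered by at most $N\delta^{-a}$ intervals of length $C\delta^{1-a}$, which proves the theorem.
\end{proof}

\section{Auxiliary Results on the Stationary Algorithm}\label{SEC_Aux}

In this section the data are fixed, $G=\nabla L_n$ and $\beta\ge1$.
We assume $c_1^{-1}+\eta<h_0$, where $h_0=\Omega_\alpha(1)$ is small enough for the arguments below.
The chain is the stationary one of Section \ref{SEC_Strategy}, so $|p_k|\le A$ and $\|v_k\|_\infty\le\nu A^2$.
Constants depend only on $\alpha$, and on $\Gamma$ or $\Lambda$ where these are given.
Since $L$ is itself an admissible loss, all statements also hold for $L$ in place of $L_n$.

By Assumption \ref{A_Reg}, $|G|\le|\nabla F_n|$.
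With $\kappa=(1+A^2)^{-1/2}$, the definition of $w_k$ gives
\begin{align}\label{EQ_w}
|w_k|\le(1-\kappa)|p_{k+1}|,\qquad|w_k|\le A\|v_{k+1}\|_\infty .
\end{align}

\begin{lem}\label{Lem_Potential}
Put $T(x)=x-hG(x)$.
The maps $T$ and $T^{-1}$ are $2$-Lipschitz, and
\[
\nabla U_n\circ T=\nabla F_n,\qquad U_n\circ T=F_n-\frac h2|G|^2,\qquad U_n\ge F_n,\qquad\min U_n=\min F_n .
\]
Let $U$ be defined like $U_n$, with $L$ in place of $L_n$, and put $\Delta_n=\sup|\nabla L_n-\nabla L|$.
Then $|\nabla U_n-\nabla U|\le2\Delta_n$.
Both $U_n$ and $U$ are $2M$-smooth and $(m/2,C)$-dissipative.
If $F$ satisfies Assumption \ref{A_Tame}, then $U$ satisfies it with $(2N,a,\gamma)$.
\end{lem}

\begin{proof}
As $Mh\le1/2$, $T$ is a bijection with the stated Lipschitz bounds.
The maximum defining $U_n(y)$ is attained only at $x=T^{-1}y$, and so $\nabla U_n(y)=G(x)+\nabla R(y)$.
If $x\ne y$, then $|G-G(x)|\le|G(x)|/2$ on the segment $[x,y]$.
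Thus $G\ne0$ and $\nabla R=0$ there.
In all cases $R$ and $\nabla R$ agree at $x$ and $y$, which gives the two identities.
Taking $x=y$ in the maximum gives $U_n\ge F_n$, and the equality of the minima follows.

The vector $g_n=\nabla U_n(y)-\nabla R(y)$ solves $g_n=\nabla L_n(y+hg_n)$.
Comparing with the same equation for $L$ gives the bound $2\Delta_n$.
Smoothness follows from the first identity, and dissipativity from $|g_n|\le A$.
For the last claim, take the images of the pieces and curves under $x\mapsto x-h\nabla L(x)$, and note that $h|\nabla L|^2\le s^2$ on $\cN_s$.
\end{proof}

\begin{lem}\label{Lem_Energy}
Let $\mu=\mu^{\eta,G}$, where $\eta=0$ is allowed.
Then $\mu(|\nabla F_n(x)|^2+|p|^2)\le C/\beta$.
For every $\Lambda$ there is $\Gamma'=O_{\alpha,\Lambda}(1)$ such that
\[
\mu(|x|>\Gamma')+\mu\big(\|v\|_\infty>\Gamma'\nu(c_2+\beta^{-1})\big)\le e^{-\Lambda\beta}.
\]
\end{lem}

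\begin{proof}
By Lemma \ref{Lem_Disc}, $\mu^{\eta,G}\to\mu^{0,G}$ weakly as $\eta\to0$.
Hence it suffices to treat $\eta>0$.
Put
\[
g_k=|\nabla F_n(x_k)|,\qquad J_k=g_k^2+|p_{k+1}|^2,\qquad \cH_k=F_n(y_k)-\min F_n+\frac h2|p_k|^2\ge0 .
\]
The identity $(h+\eta)p_{k+1}=hp_k+\eta G(x_k)$ and convexity give
\[
h(|p_{k+1}|^2-|p_k|^2)\le\eta(g_k^2-|p_{k+1}|^2),\qquad|x_k-y_k|\le(h+\eta)\sqrt{2J_k}.
\]
We also have $|\fb_k|^2\le2J_k$ and, for small $h_0$, $|\nabla F_n(y_k)|^2\le2J_k$.
By (\ref{EQ_w}),
\[
\langle\nabla F_n(y_k),\fb_k\rangle\le-g_k^2+\frac{1-\kappa}2J_k+2M(h+\eta)J_k .
\]
If $2M(h+2\eta)\le\kappa/4$, the smoothness of $F_n$ therefore yields
\begin{align}\label{EQ_Descent}
\frac\kappa4J_k\le\frac{\cH_k-\cH_{k+1}}\eta+\frac\sigma{\sqrt\eta}\langle\nabla F_n(y_k),\epsilon_k\rangle+\frac{2M}\beta|\epsilon_k|^2 .
\end{align}
Taking expectations proves the first claim.
Lemmas \ref{Lem_Moment} and \ref{Lem_Contraction} give $\mu(e^{m\beta|x|^2/16})\le e^{C\beta}$.
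This proves the bound on $|x|$, and also gives $Ee^{\lambda\beta\cH_0}\le e^{C\beta}$ for some $\lambda=\Omega_\alpha(1)$.

For $k\le-1$ put $\omega_k=(1-\beta_2)\beta_2^{-k-1}\le c_2\eta$.
These weights sum to $1$, and $\|v_0\|_\infty\le\nu I$, where $I=\sum\omega_kJ_k$.
Multiplying (\ref{EQ_Descent}) by $\omega_k$ and summing by parts, we obtain
\[
\frac\kappa4I\le c_2\sum\omega_k\cH_k+\mathcal M+\frac{2M}\beta\sum\omega_k|\epsilon_k|^2 .
\]
Here $\mathcal M$ is a sum of conditionally centered Gaussian increments with total conditional variance at most $4c_2I/\beta$.
For $s>0$ we have
\begin{gather*}
\PP\Big(\sum\omega_k\cH_k>s\Big)\le e^{C\beta-\lambda\beta s},\qquad
\PP\Big(\mathcal M>\frac\kappa8I+c_2s\Big)\le e^{-\kappa\beta s/16},\\
\PP\Big(\sum\omega_k|\epsilon_k|^2>2d+c_2\beta s\Big)\le e^{-\beta s/4}.
\end{gather*}
The first bound follows from Jensen's inequality.
The second is the exponential martingale inequality with parameter $\kappa\beta/(16c_2)$.
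The third is Chernoff's bound with parameter $1/(4c_2\eta)$, using $Ee^{t|\epsilon_k|^2}\le e^{2dt}$ for $0\le t\le1/4$.
Outside these events, $I\le C(c_2s+\beta^{-1})$.
It remains to take $s$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop_Drift}]
We use the notation (\ref{EQ_Projection}).

\Step{1}{Proof of (\ref{EQ_FP}).}
The equation follows from It\^o's formula for $\psi(Y)$ on $[0,\eta]$, because $Y(0)$ and $Y(\eta)$ have the same law.

For the growth bound, note that $|\fb_0|\le C(1+|y_0|)$.
Given $(y_0,\fb_0)$ and $S=s$, the density of $Y(S)$ at $y$ is $(\beta/4\pi s)^{d/2}\exp(-\beta|y-y_0-s\fb_0|^2/4s)$.
Restricting to $s\ge\eta/2$ and to an event $\{|y_0|\le C\}$ of probability at least $1/2$, we get $\rho(y)\ge\exp(-C\beta(1+|y|)^2/\eta)$.
If $|y_0|\ge K'(1+|y|)$ with $K'\ge4$, then $|y-y_0-s\fb_0|\ge|y_0|/2$ for small $h_0$.
In this case, $|y_0|$ times the conditional density is at most $C\exp(-\beta K'^2(1+|y|)^2/(32\eta))$.
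For a large constant $K'$, this gives $E[|y_0|\mid Y(S)=y]\le K'(1+|y|)+C$, as required.

\Step{2}{A good event.}
By the moment bound and (\ref{EQ_Harnack}), $\rho\ge e^{-C\beta}$ on $B_\Gamma$.
Define a finite measure by
\[
\MM[\,\cdot\,]=E\big[\one_{B_\Gamma}(Y(S))\rho(Y(S))^{-1}\,\cdot\,\big]=\int_{B_\Gamma}E[\,\cdot\mid Y(S)=y]\,dy ,
\]
and let
\[
\cA=\Big\{\sup_{-2\le t\le1}|Y(t)|\le\Gamma',\quad|w_0|\le\Gamma'\nu(c_2+\beta^{-1})\Big\}.
\]
By Lemma \ref{Lem_Energy}, (\ref{EQ_w}), Gronwall's inequality and the Gaussian tail of $\sup|W|$, for any $\Lambda$ we have $\PP(\cA^c)\le e^{-\Lambda\beta}$ once $\Gamma'$ is large.
Since $E|\xi|^2\le C$, we can fix $\Gamma'$ so that
\begin{align}\label{EQ_Bad}
\MM[(1+|\xi|)\one_{\cA^c}]\le e^{-\beta}.
\end{align}

\Step{3}{The past of $Y$, conditioned on its present position.}
For $t\in\eta\N$, let $D_t$ be the diameter of $Y([S-t,S])$, and put
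\[
W_t^*=\sigma\sup_{0\le s\le t}|W(S-t+s)-W(S-t)| .
\]
The variable $Y(S-t)$ has law $\rho$ and is independent of $W_t^*$.
Let $t\le1$.
On $\cA$ we have $D_t\le Ct+2W_t^*$, and $\rho(Y(S))^{-1}\le Ce^{C\beta D_t}\rho(Y(S-t))^{-1}$ by (\ref{EQ_Harnack}).
Hence, for some $C_2\ge1$,
\[
\MM[\one_\cA e^{\beta D_t}]\le C\,\Leb(B_{\Gamma'})\,Ee^{C\beta(t+W_t^*)}\le Ce^{C_2\beta t}.
\]
Put $\tilde D_t=\one_\cA\,((D_t\wedge1)-C_2t)_+$, which vanishes for $t>1$.
Then $\MM[e^{\beta\tilde D_t}]\le C$ for all $t\in\eta\N$.

\Step{4}{The bound on $r$.}
Let $x^*=T^{-1}y_0$ and $g=G(x^*)$, so that $x_k-x^*=y_k-y_0+h(p_k-g)$.
By Lemma \ref{Lem_Potential},
\begin{align*}
|\xi|&\le|\nabla U_n(Y(S))-\nabla U_n(y_0)|+|\nabla F_n(x^*)-\nabla F_n(x_0)|+|w_0|\\
&\le2MD_\eta+Mh|p_0-g|+|w_0| .
\end{align*}
Moreover, $|G(x_k)-g|\le C(|y_k-y_0|\wedge1)+|p_k-g|/2$.
With $\varrho=(1+\beta_1)/2$, the recursion for $p_k$ gives
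\[
|p_0-g|\le C\sum_{j\ge1}(1-\varrho)\varrho^{j-1}(D_{(j+1)\eta}\wedge1),
\qquad\sum_{j\ge1}(1-\varrho)\varrho^{j-1}(j+1)\eta=2h+3\eta .
\]
On $\cA$ we have $D_\eta\le C(D_\eta\wedge1)$.
Therefore
\[
|\xi|\one_\cA\le C(h^2+\eta+c_2+\beta^{-1}+\bar D),
\]
where $\bar D$ is a deterministic convex combination of the variables $\tilde D_t$.
By Step 3 and Jensen's inequality,
\[
\int_{B_\Gamma}\exp\big(\beta E[\bar D\mid Y(S)=y]\big)dy\le C .
\]
So $E[\bar D\mid Y(S)=y]\le3\beta^{-1/2}$ outside a set of measure $Ce^{-3\sqrt\beta}$.
By (\ref{EQ_Bad}), $E[|\xi|\one_{\cA^c}\mid Y(S)=y]\le\beta^{-1}$ outside a set of measure $\beta e^{-\beta}$.
This proves (\ref{EQ_Small}) for large $\beta$.
\end{proof}

\section{Proofs of Results in Main Section}

\subsection{Proof of Proposition \ref{Prop_Rates}}

The function $f=F-F(0)$ satisfies $|f|\le CV$ and $[f]\le C$.
Existence, uniqueness and the moment bound follow from Lemmas \ref{Lem_Moment} and \ref{Lem_Contraction}.
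Without bias correction, so does (\ref{EQ_Mix}), after conditioning on the data.

The corrected moments lie in $B_A\times[0,A^2]^d$.
Hence Lemma \ref{Lem_Moment} remains valid, and the correction changes the drift at step $j$ by at most $Ce^{-c_*j\eta}$.
Switching it off after step $\lfloor k/2\rfloor$ changes the law of the path by a Girsanov density $D$ with $\|D-1\|_{L^2}\le Ce^{-c_*k\eta/2}$.
This changes $E[f(x_k)]$ by at most $C(1+|x_0|^2)e^{-c_*k\eta/2}$.
We then apply Lemma \ref{Lem_Contraction} from step $\lfloor k/2\rfloor$.

Finally, (\ref{EQ_Rates}) follows from Lemmas \ref{Lem_Disc} and \ref{Lem_Sample}.
\qed

\subsection{Proof of Theorem \ref{Thm_Main}}

Here constants are independent of $c_1,c_2,\beta,\eta,n$ and the data.
By (\ref{EQ_Mix}), it suffices to bound the expectation of $\cE_\infty=\mu^{\eta,\nabla L_n}(F)-\min F$.
Since always $\cE_\infty\le C$, we may assume that $\beta\ge\beta_0$ for a large constant $\beta_0$.
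We may also assume $c_1^{-1}+\eta<h_0$: otherwise (i) is trivial, and in (ii) this follows from the choice of $\delta_0$.

First, we claim that
\begin{align}\label{EQ_Delta}
E[\Delta_n^2]\le C/n .
\end{align}
Indeed, $\nabla L_n-\nabla L$ is supported in $B_{\sqrt{b/m}}$.
At almost every point, this field and its weak derivative are averages of $n$ independent, centered and bounded variables.
Hence $E\|\nabla L_n-\nabla L\|_{W^{1,d+2}}^{d+2}\le Cn^{-(d+2)/2}$, and the Sobolev embedding gives (\ref{EQ_Delta}).

Now fix the data, consider the stationary chain, and write $Y=Y(S)$.
By Lemma \ref{Lem_Energy}, we can choose $\Gamma_0$ so that $\PP(|Y|>\Gamma_0)\le e^{-\beta}$ and $B_{\Gamma_0}$ contains a minimizer of $U$.
By Proposition \ref{Prop_Drift} and Lemma \ref{Lem_Potential}, Theorem \ref{Thm_Gibbs} applies to $U$ and the field $r+\nabla U-\nabla U_n$, with
\[
\delta=C(c_1^{-2}+c_2+\eta+\beta^{-1/2}+\Delta_n).
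\]
Comparing $\phi(y)$ with its value at the minimizer and using (\ref{EQ_Harnack}), we get
\[
\rho(y)\le C\beta^d\exp\{-\beta(U(y)-\min U-C\delta^{1-2a})\},\qquad y\in B_{\Gamma_0}.
\]
We have $F-\min F\le U-\min U$ and $\delta^{1-2a}\ge\beta^{-1/2}$.
Hence, for some constant $C_3$, the event $\{F(Y)-\min F>C_3\delta^{1-2a}\}$ has probability at most $C\beta^de^{-\sqrt\beta}$.
By the fourth moment bound, it contributes at most $C/\beta$ to $E[F(Y)-\min F]$.

Lemma \ref{Lem_Energy} gives $E|x_0-Y|^2\le C/\beta$ and $E|\nabla F(Y)|^2\le C(\beta^{-1}+\Delta_n^2)$.
By the smoothness of $F$,
\[
\cE_\infty\le E[F(Y)-\min F]+C(\beta^{-1}+\Delta_n^2).
\]
As $\Delta_n\le2A$, this gives $\cE_\infty\le C\delta^{1-2a}$.
Part (i) follows from (\ref{EQ_Delta}) and Jensen's inequality.

For (ii), choose $\delta_0$ small and $\beta_0$ large, so that $C_3\delta^{1-2a}\le1/N'$ whenever $c_1^{-2}+c_2+\eta\le\delta_0$ and $\Delta_n\le\delta_0$.
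In this case Assumption \ref{A_Loj} gives
\[
E[F(Y)-\min F]\le N'\big(E|\nabla F(Y)|^2\big)^\theta+C/\beta,
\]
and so $\cE_\infty\le C(\beta^{-1}+\Delta_n^2)^\theta$.
If $\Delta_n>\delta_0$, the same bound follows from $\cE_\infty\le C$.
We conclude again by (\ref{EQ_Delta}) and Jensen's inequality.
\qed

\subsection{Proof of Theorem \ref{Thm_General}}

Proposition \ref{Prop_Rates} gives (\ref{EQ_General1}).
Since $\cB_\beta\le O_\alpha(1)$, in proving (\ref{EQ_General2}) we may assume $c_1^{-1}<h_0$ and $\beta\ge\max\{1,4/m\}$.

Let $Z$ be stationary, with $\eta=0$ and $G=\nabla L$.
All coordinates of $v$ equal one process $\bar v$, and $E\bar v=E|\nabla L(X)|^2\le O_\alpha(\beta^{-1})$ by Lemma \ref{Lem_Energy}.
Condition on $Z(0)$, and put
\[
s=(1+\bar v(0))^{-1/2},\qquad F^s=sL+R,\qquad \tilde Y(t)=X(t)-sp(t)/c_1 .
\]
The drift of $\tilde Y$ is $-\nabla F^s(X)+\{s-(1+\bar v(t))^{-1/2}\}p$.
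It differs from $-\nabla F^s(\tilde Y)$ by at most $O_\alpha(c_1^{-1}+c_2t)$.

The Langevin diffusion for $F^s$ is (\ref{EQ_SDE}) with $G=0$, $p=v=0$, $c_1=c_2=1$ and $R$ replaced by $F^s$.
Thus Lemma \ref{Lem_Contraction} applies to it, with constants depending only on $(\alpha,\beta)$.
Compare it with $\tilde Y$ on unit time intervals using the same noise, and telescope as in Lemma \ref{Lem_Disc}.
For the Gibbs measure $\pi^s\propto e^{-\beta F^s}$ and $J\in\N$, we obtain
\[
|E[F(X(J))]-E[\pi^s(F)]|\le O_{\alpha,\beta}(c_1^{-1}+c_2J+e^{-c'J}),\qquad c'=\Omega_{\alpha,\beta}(1).
\]
Take $J=\lceil\log(2/c_2)/c'\rceil$.

By \cite{RRT}, if $f$ is $M$-smooth and $(m,b)$-dissipative and $\beta\ge2/m$, then the Gibbs mean of $f$ exceeds $\min f$ by at most $\frac d{2\beta}\log(\frac{eM}m(\frac{b\beta}d+1))$.
We apply this to $F^s$, which is $2M$-smooth and $(m/2,O_\alpha(1))$-dissipative.
Finally, $F-F^s=(1-s)L$ has oscillation $O_\alpha(\bar v(0))$, because $\nabla L$ is bounded and supported in $B_{\sqrt{b/m}}$.
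Hence $E[\pi^s(F)]-\min F\le O_\alpha(\beta^{-1}\log(\beta+1))$.
\qed

\subsection{Proof of Theorem \ref{Thm_Lower}}\label{SEC_Lower}

We first consider (\ref{EQ_SDE}) with $\varepsilon=1$, $\eta=0$, $Q(g)=\nu g^2$, and rates $(c,c')$ in place of $(c_1,c_2)$.
Here $c$ is large and $\nu$ is small.
The constants $C$, and those in $O(\cdot)$, are absolute.
The symbol $o(1)$ refers to $\beta\to\infty$ with $c,c',\nu$ fixed.

\Step{1}{The example.}
Put $\Delta=1/(8c^2)$ and $R(x)=\frac12\mathrm{dist}(x,[-1,4])^2$.
Let $L(0)=0$, let $L'=0$ outside $[-1,4]$, and let $L'(x)=\lambda_I\,\mathrm{dist}(x,\partial I)$ on $I$, where
\[
\lambda_{[-1,0]}=-1,\qquad\lambda_{[0,1]}=1,\qquad\lambda_{[1,3]}=-\Big(\frac14-\Delta\Big),\qquad\lambda_{[3,4]}=1 .
\]
Then $|L'|\le1/2$, and $F=L+R$ is $1$-smooth with critical points $-1,0,1,3,4$.
It has a sharp global minimum $F(0)=0$ and a flatter local minimum $F(3)=\Delta$.
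The other critical values are larger.
All slopes of $F'$ have modulus in $[1/8,1]$.
Hence Assumptions \ref{A_Loss}--\ref{A_Tame} hold with absolute constants, $a=0$ and $\gamma=1$.
Assumption \ref{A_Loj} holds with $\theta=1$ and $N'=2/\Delta$.
Also,
\[
\mathcal I=\int_0^3(L'')^2L'\,dx=\frac14-\Big(\frac14-\Delta\Big)^3\ge\frac{15}{64}.
\]

Let $Z$ be stationary, and put $h=1/c$, $Y=X-p/c$ and $w=H(p,v)+p$.
By Lemma \ref{Lem_Potential},
\[
dY=(-U'(Y)+\xi)dt+\sigma dW,\qquad\xi=F'(T^{-1}Y)-F'(X)+w,\qquad|\xi|\le\omega:=c^{-1}+\nu\le1 .
\]
The law $\rho$ of $Y(0)$ satisfies (\ref{EQ_FP}) with $r(y)=E[\xi(0)\mid Y(0)=y]$.
The flux $\rho(\phi'-r)$ is constant and integrable, so $\phi'=r$.
Define $\MM$ and $\cA$ as in Step 2 of the proof of Proposition \ref{Prop_Drift}, with $S=0$ and $[0,3]$ in place of $B_\Gamma$.
Then (\ref{EQ_Bad}) holds with an absolute $\Gamma'$, by the same argument.
As $U(0)=0$ and $U(3)=\Delta$,
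\begin{align}\label{EQ_Ratio}
\beta^{-1}\log\frac{\rho(3)}{\rho(0)}=-\Delta+\MM[\xi(0)].
\end{align}

\Step{2}{Under $\MM$, the recent motion of $Y$ is uphill.}
We claim that for each fixed $t\in(0,1]$, outside an event of $\MM$-measure $o(1)$,
\begin{align}\label{EQ_Uphill}
Y(0)-Y(-t)=tU'(Y(0))+O(t\sqrt{t+\omega}).
\end{align}
Put $u=U'(Y(-t))$, $B=\sigma(W(0)-W(-t))$ and $B^*=\sigma\sup_{[-t,0]}|W-W(-t)|$.
Let $\mathcal L=\rho(Y(-t))/\rho(Y(0))$.
For every event $\cA'\subset\cA$,
\[
\MM[\one_{\cA'}]\le\int_{-\Gamma'}^{\Gamma'}E[\mathcal L\one_{\cA'}\mid Y(-t)=y]\,dy .
\]
On $\cA$ we have $\mathcal L\le e^{C\beta(t+B^*)}$, while $\PP(B^*>s)\le2e^{-\beta s^2/4t}$.
Thus $\cA\cap\{B^*>C_4t\}$ has $\MM$-measure $o(1)$ for a large constant $C_4$.

On the rest of $\cA$, the process $Y$ moves by $O(t)$ during $[-t,0]$.
Since $|\phi'|\le\omega$, there we have
\[
Y(0)-Y(-t)=-tu+B+O(t(t+\omega)),\qquad\beta^{-1}\log\mathcal L=uB-tu^2+O(t(t+\omega)).
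\]
The variable $B$ is Gaussian with variance $2t/\beta$ and independent of $Y(-t)$.
The factor $e^{\beta(uB-tu^2)}$ is the density that shifts its mean to $2tu$.
Hence the part of this event on which $|B-2tu|>s$ has $\MM$-measure at most $C\exp\{C\beta t(t+\omega)-\beta s^2/4t\}$.
This is $o(1)$ for $s=C_5t\sqrt{t+\omega}$ with $C_5$ large, which proves (\ref{EQ_Uphill}).

\Step{3}{The mean of $\xi(0)$.}
Let $Y(0)\in[0,3]$, and put $x^*=T^{-1}Y(0)$ and $q(t)=p(t)-L'(x^*)$.
Write $L'(X(t))-L'(x^*)=\lambda(t)(X(t)-x^*)$ with $|\lambda|\le1$, taking $\lambda(t)=L''(Y(0))$ if $X(t)=x^*$.
Since $X(t)-x^*=Y(t)-Y(0)+q(t)/c$,
\[
q'(t)=-(c-\lambda(t))q(t)+c\lambda(t)(Y(t)-Y(0)),\qquad\xi(0)-w(0)=-\lambda(0)q(0)/c .
\]
Solving the first equation on $[-1,0]$, we obtain
\[
\xi(0)-w(0)=\int_0^1e^{-ct}(1+O(t))\lambda(0)\lambda(-t)\{Y(0)-Y(-t)\}dt+O(e^{-c}).
\]
The integrand is bounded on $\cA$.
When (\ref{EQ_Uphill}) holds, we have $\lambda(0)=\lambda(-t)=L''(Y(0))$, unless $Y(0)$ is within $C(t+c^{-1})$ of a kink of $L'$.
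The latter event has $\MM$-measure $O(t+c^{-1})$.
Moreover, $U'=L'+O(c^{-1})$ on $[0,3]$, and $\MM[|w(0)|]\le C\nu(1\wedge c')+o(1)$.
We also have $\int_0^1te^{-ct}dt=c^{-2}+O(e^{-c})$ and $\int_0^1te^{-ct}\sqrt{t+\omega}\,dt\le Cc^{-2}\sqrt\omega$.
Fatou's lemma in $t$ therefore gives
\[
\liminf_{\beta\to\infty}\MM[\xi(0)]\ge c^{-2}(\mathcal I-C\sqrt\omega)-C\nu(1\wedge c').
\]
Since $15/64>1/8$, there are absolute constants $c_0,\nu_0>0$ such that the lower limit of (\ref{EQ_Ratio}) is positive whenever
\begin{align}\label{EQ_Param}
c\ge c_0,\qquad\nu\le\nu_0,\qquad\nu(1\wedge c')\le\nu_0c^{-2}.
\end{align}
By (\ref{EQ_Harnack}), the $\rho$-mass of a fixed neighborhood of $0$ then tends to zero.
By Lemma \ref{Lem_Energy}, $F'(X)$ and $X-Y$ tend to zero in probability.
Thus $X$ concentrates on $\{-1,1,3,4\}$, and $\liminf_{\beta\to\infty}E[F(X)]\ge\Delta$.

\Step{4}{Scaling.}
Given $\varepsilon,c_1,c_2$, put $\tau=\min\{1,c_1/c_0\}$, $c=c_1/\tau$ and $c'=c_2/\tau$.
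Choose $\nu$ satisfying (\ref{EQ_Param}), and put $l=\sqrt\nu/\tau$.
Consider (\ref{EQ_SDE}) with $\eta=0$, the original rule $Q(g)=g^2$, the loss $\sqrt\varepsilon\,\tau l^2L(x/l)$ and the regularizer $\tau l^2R(x/l)$.
The process $(X/l,\,p/\sqrt{\varepsilon\nu},\,v/\varepsilon)(t/\tau)$ is the system of Steps 1--3 at inverse temperature $\beta\tau l^2$.
Hence
\[
\liminf_{\beta\to\infty}\cB_\beta\ge\sqrt\varepsilon\,\tau l^2\Delta>0 .
\]
If $c_1\ge c_0$ and $c_2\le c_1^{-2}$, then $\tau=1$ and we can take $\nu=\nu_0$.
The lower bound is then $\sqrt\varepsilon\,\nu_0/(8c_1^2)$, and $\alpha,N,\gamma$ depend only on $\varepsilon$.
\qed

\subsection{Verification of Remark \ref{Rem_Examples}}\label{SEC_Examples}

The set $\cN_1$ is compact by dissipativity.
Let $F$ be subanalytic.
In a compact subanalytic family of sets, the number of connected components and their geodesic diameters are uniformly bounded \cite{Teissier,YC}.
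We apply this to $(\cN_s)_{0\le s\le1}$ and take the components as pieces.
The function $F$ has finitely many critical values.
By the \L ojasiewicz inequality \cite{BDL}, there is $\gamma\in(0,1]$ such that, on $\cN_1$, $F(x)$ is within $C|\nabla F(x)|^{1+\gamma}$ of a critical value.
This bounds the oscillation of $F$ on each piece.
It also gives Assumption \ref{A_Loj} with $\theta=(1+\gamma)/2$.

For $F\in C^q$ we follow Yomdin's approximation method \cite{YC}.
Cover $\cN_1$ by $O(l^{-d})$ cubes of side $l=s^{1/(q-1)}$.
On each cube, the Taylor polynomial $\Pi$ of degree $q-1$ satisfies $|\nabla F-\nabla\Pi|\le Cs$.
Within the cube, the set $\{|\nabla\Pi|\le(C+1)s\}$ contains $\cN_s$ and is contained in $\cN_{(2C+1)s}$.
Being semialgebraic of bounded degree, it has $O_{d,q}(1)$ components, each of geodesic diameter $O_{d,q}(l)$ \cite[Chapter 4]{YC}.
Their intersections with $\cN_s$ are pieces as required, with $a=d/(q-1)$ and $\gamma=1/(q-1)$.
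\qed

\end{document}
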